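# Iterate Averaging and the Critical Learning Rate on a Gaussian Process Loss Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol et al. explain the benefit of iterate averaging by modelling the gap between batch and true loss as a Gaussian process. They conclude that the learning rate should be large enough to keep the iterates far apart. We determine how far it can be lowered in the following setting: a quadratic true loss in fixed dimension $P$, a fixed initial point other than its minimiser, a Matérn perturbation of smoothness $2<\nu\le3$ and correlation length $\ell\to0$, and a learning rate $\alpha=\ell^\theta$ with $0<\theta<1$. Typical steps are then much longer than $\ell$. Nevertheless there is a sharp transition at
$$\theta=\frac{m}{m+1},\qquad m=\frac{P(P+3)}2+\frac P{\nu-2}.$$
For larger learning rates, gradient descent behaves over $O(1/\alpha)$ steps like SGD with independent noise, up to a vanishing deterministic shift, and averaging gives its full variance reduction. For smaller ones, with probability tending to one, the iterates stay within $o(1)$ of the initial point for ever, so no averaging scheme helps. For $\nu>3$ we locate the exponent $m$ to within $P$.

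## 1 Introduction

Iterate averaging (IA) returns the mean $w_{\rm avg}=\frac1n\sum_{t=1}^n w_t$ of the points visited by an optimiser. Its variance reduction is classical when each step receives new noise [2]. Training, however, revisits the same data, so gradient errors at nearby weights are correlated.

Granziol, Baskerville, Wan, Albanie and Roberts [1] model this by drawing one Gaussian process, adding it to a quadratic true loss, and running
$$w_{t+1}=w_t-\alpha\nabla L_{\rm batch}(w_t)\tag{1}$$
on the resulting surface. Their Theorem 2 states that, as $P\to\infty$ with $\log n\ll P$, all iterates are far apart and the formulae for independent noise survive, up to a kernel term. They take this as the reason to combine IA with large learning rates.

Separation is only a sufficient condition, and the theorem identifies no learning rate at which IA fails. Two thresholds suggest themselves. IA might fail as soon as some pair of iterates comes close, or it might work whenever a typical step exceeds the correlation length. We show that in fixed dimension, for Matérn kernels of smoothness $\nu>2$, both guesses are wrong by polynomial factors.

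## 2 Contributions

Let $a=\alpha/\ell$ be the typical step length in units of the correlation length $\ell$. Our results concern fixed $P$, a fixed initial point other than the minimiser, Matérn kernels with $\nu>2$, and $\alpha=a^{-q}$ with $a\to\infty$.

- We prove the variance reduction of IA, on runs of length proportional to $1/\alpha$, for all $q<\frac{P(P+3)}2+\frac P{\nu-2}$. Arguments based on separating all iterates stop at $q=P$.
- We prove a lower bound that holds for all time. Beyond an explicit value of $q$, no average of the iterates makes progress, however long the run.
- The two bounds meet for $2<\nu\le3$. For the Matérn-$5/2$ kernel the critical value is $q=P(P+7)/2$.

**Related Work & Motivation:** The closest work besides [1] is that of Kong and Tao [3], whose scaling of the perturbation we adopt. They regard $\ell\lesssim\alpha\ll1$ as the large learning rate regime. At fixed $\alpha$, assuming that suitable invariant distributions exist, they identify their limit as $\ell\to0$. They also construct one-dimensional periodic perturbations for which only degenerate invariant distributions exist, and they leave the effect of averaging open. We need no assumption on the dynamics, and show that for a typical Matérn surface their regime splits in two.

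Benning and Döring [4] analyse gradient methods on Gaussian surfaces by sequential conditioning, for a fixed number of steps as $P\to\infty$. It is well known that large steps destabilise sharp minima [5, 6]. Deterministic walks in random environments have been studied for expanding or hyperbolic local maps [7, 8], whereas the map (1) has critical points and attracting regions.

Two ingredients are borrowed. Lemma 2(i) is a form of strong local nondeterminism [9]. Exposing a Hessian one direction at a time, as in Lemma 3, follows the tridiagonalisation of Gaussian matrices [10].

## 3 Iterate Averaging: The Critical Learning Rate

Fix $P\ge1$, a positive definite matrix $H$, a point $w_0\ne0$, and $\nu>2$. Let $\eta$ be the centred stationary Gaussian process on $\mathbb R^P$ with Matérn spectral density
$$f(\omega)\propto(1+|\omega|^2)^{-\nu-P/2},\qquad \operatorname{Cov}\nabla\eta(0)=\sigma^2I,\quad \sigma>0.$$
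Its paths are $C^2$, and its kernel meets the decay assumptions of [1]. We run (1) on
$$L_{\rm batch}(w)=\tfrac12w^THw+\ell\,\eta(w/\ell).$$
The true minimiser is $0$, and the gradient perturbation has covariance $\sigma^2I$ for every $\ell$.

**Notation:** We set $a=\alpha/\ell$ and $\alpha=a^{-q}$, with $q>0$ fixed and $a\to\infty$. Equivalently, $\alpha=\ell^\theta$ with $\theta=q/(q+1)$. Define
$$m_-=\frac{P(P+3)}2+\frac P{\nu-2},\qquad m_+=\frac{P(P+3)}2+\frac P{\min(\nu-2,1)}.$$
These coincide when $\nu\le3$, and we then write $m$.

### 3.1 Variance Reduction without Separation

**Theorem 1.** *Let $q<m_-$, fix $\tau>0$ and put $n=\lfloor\tau/\alpha\rfloor$. The run (1) can be coupled with*
$$w^{\rm iid}_{t+1}=w^{\rm iid}_t-\alpha(Hw^{\rm iid}_t+g_t),\qquad w^{\rm iid}_0=w_0,$$
*where the $g_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$, so that*
$$\alpha^{-1/2}\max_{t\le n}|w_t-w_t^{\rm iid}-\beta_t|\to0\quad\text{in probability}.$$
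*Here the $\beta_t$ are deterministic and $\max_{t\le n}|\beta_t|\le a^{-P+o(1)}$. In particular, there are deterministic centres $c_{\rm last}\to e^{-\tau H}w_0$ and $c_{\rm avg}\to(\tau H)^{-1}(I-e^{-\tau H})w_0$ such that*
$$\frac{w_n-c_{\rm last}}{\sqrt\alpha}\Rightarrow\mathcal N\Big(0,\ \sigma^2(2H)^{-1}(I-e^{-2\tau H})\Big),$$
$$\sqrt n\,(w_{\rm avg}-c_{\rm avg})\Rightarrow\mathcal N\Big(0,\ \frac{\sigma^2H^{-2}}\tau\int_0^\tau(I-e^{-xH})^2dx\Big).$$

For large $\tau$, along an eigenvector of $H$ with eigenvalue $\lambda$, these give the familiar variances $\alpha\sigma^2/(2\lambda)$ and $\sigma^2/(n\lambda^2)$.

A step driven by an independent gradient is shorter than $\ell$ with probability of order $a^{-P}$. For $P<q<m_-$ the run therefore contains many close pairs of iterates. Theorem 1 shows that they do not affect the limiting fluctuations.

### 3.2 A Lower Bound for Every Averaging Scheme

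**Theorem 2.** *Let $q>m_+$ and $\varepsilon>0$. With probability tending to one,*
$$\alpha\,a^{m_--\varepsilon}\le\sup_{t\ge0}|w_t-w_0|\le\alpha\,a^{m_++\varepsilon}.$$
*Moreover, in the whole infinite run, the number of iterates at distance at least $\ell\lceil\log a\rceil^2$ from all their predecessors lies between $a^{m_--\varepsilon}$ and $a^{m_++\varepsilon}$.*

**Corollary.** *Let $2<\nu\le3$ and $\alpha=\ell^\theta$ with $0<\theta<1$.*

1. *If $\theta<m/(m+1)$, there is a deterministic run length $n(\ell)$ for which $w_{\rm avg}\to0$ in probability.*
2. *If $\theta>m/(m+1)$, the convex hull of all the iterates shrinks to $w_0$ in probability.*

For the first part, let $\tau\to\infty$ sufficiently slowly in Theorem 1. For the second, take $\varepsilon<q-m_+$ in Theorem 2. The second part covers tail, strided and exponential averages of the run, even with weights chosen in hindsight. For Matérn-$5/2$ the critical learning rate is $\ell^{4/5}$ when $P=1$ and $\ell^{9/10}$ when $P=2$.

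**Where does the exponent come from?** Measure distance in units of $\ell$ and let $\nu\le3$. A minimum is stable only if its Hessian is $O(1/a)$, which has probability about $a^{-P(P+1)/2}$. The Hessian stays this small over a radius of about $r_*=a^{-1/(\nu-2)}$. An iterate landing there is captured if its gradient is $O(r_*/a)$, which has probability about $(r_*/a)^P$. The product is $a^{-m}$, while reaching the true minimiser takes about $a^q$ steps.

The proofs must exclude two other possibilities. A cycle or chaotic attractor might capture the run sooner, which Lemma 3 rules out. The run might also creep a long way beside its own past without sampling independent gradients, which Lemma 8 is used to rule out.

## 4 Conclusion

In fixed dimension, the variance reduction described in [1] extends far beyond the range in which all iterates are separated. It nonetheless ends while typical steps are still polynomially longer than the correlation length. For Matérn smoothness $2<\nu\le3$, the boundary is set exactly by the frequency of minima flat enough to be stable.

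**Limitations:** We fix $P$ and let $\ell\to0$, so our theorems neither imply nor contradict the $P\to\infty$ statement of [1]. The critical case, the range $\alpha\le\ell$ and horizons much longer than $1/\alpha$ in Theorem 1 are not treated. For $\nu>3$ a gap $m_+-m_-<P$ remains. Theorem 2 asserts confinement, not convergence. As in [1], the surface is drawn once and no further noise is added.

## A Derivations

### A.1 Preliminaries

Put $s=\nu-2$, $s'=\min(s,1)$ and $z_t=w_t/\ell$. Then
$$z_{t+1}=T(z_t),\qquad T(z)=z-a\nabla U(z),\qquad U(z)=\tfrac\ell2z^THz+\eta(z).$$
Set
$$\Lambda=\lceil\log a\rceil,\quad R=\Lambda^2,\quad K=\Lambda^5,\quad W=\Lambda^7,$$
$$\mathbb B=\{z:|\ell z|\le3|w_0|\},\qquad \mathbb B'=\{z:|\ell z|\le2|w_0|\}.$$
Throughout, $a$ is large and the constants $c,C$ do not depend on it. We write $X\lesssim Y$ for $X\le\Lambda^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(a^{-C})$ for every $C$.

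The norm $\|h\|$ of a function is its Cameron–Martin norm, which is equivalent to the Sobolev norm of order $\nu+P/2$. Fix a smooth radial cutoff $\chi$, supported in the open unit ball and equal to $1$ near $0$.

**Lemma 1.** *The process $\eta$ can be coupled to agree on $\mathbb B$, w.o.p., with a centred stationary isotropic Gaussian process $\eta'$ whose kernel vanishes at distances $\ge R$ and whose spectral density lies between $(1-o(1))f$ and $f$.*

*Proof.* The Matérn kernel $k$ is smooth away from $0$, with exponentially decaying derivatives. So the Fourier transform $f_R$ of $k\chi(\cdot/R)$ satisfies
$$|f-f_R|\le C_Me^{-cR}(1+|\omega|)^{-M}\quad\text{for every }M.$$
For arbitrarily large $M$ there is a radial $\psi$ supported in the unit ball with $\hat\psi\asymp(1+|\omega|)^{-M}$ [11, Chapter 10]. Hence $|f-f_R|\le\delta\hat\psi$ with $\delta=Ce^{-cR}$.

Let $\eta'$ have spectral density $f'=f_R-\delta\hat\psi$. Then $0\le f-f'\le2\delta\hat\psi$, which is uniformly $o(f)$ for large $M$. So $\eta$ has the law of an independent sum $\eta'+\eta''$. For large $M$, the product $h$ of $\eta''$ with a smooth cutoff equal to $1$ on $\mathbb B$ satisfies $\mathbb E\|h\|^2\le\delta a^C$. By the Cameron–Martin theorem, adding $h$ changes the law of $\eta'$ by at most $\|h\|$ in total variation. ∎

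Both theorems concern events on which the run stays in $\mathbb B$. We therefore replace $\eta$ by $\eta'$ and drop the prime. This multiplies $\sigma$ by $1+o(1)$, which does not affect Theorem 1.

Let $d_t=\min_{u<t}|z_t-z_u|$, with $d_0=\infty$. Call $t$ *fresh* if $d_t\ge R$, and a *collision* otherwise.

Each iterate is a function of the earlier gradients. By induction, given $z_0,\dots,z_t$, the vector $\nabla\eta(z_t)$ has the Gaussian conditional law that it would have if these points were deterministic. Denote its covariance by $\Sigma_t$. At a fresh time this law is $\mathcal N(0,\sigma^2I)$.

Put $g_t=\nabla\eta(z_t)$ at fresh times, and let $g_t$ be an independent $\mathcal N(0,\sigma^2I)$ draw at collisions. Let $\mathcal F_t$ be generated by $z_0,\dots,z_t$ and $g_0,\dots,g_{t-1}$. Then $g_t$ is independent of $\mathcal F_t$, so the $g_t$ are i.i.d.

Let $\mathcal G$ be the event that the following hold.

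- **(G1)** On $\mathbb B$, the derivatives of $\eta$ of order at most $\lceil s\rceil+1$ have norm at most $\Lambda$. In particular, steps from $\mathbb B$ have length at most $2a\Lambda$, and $T$ is $2a\Lambda$-Lipschitz there.
- **(G2)** On every ball in $\mathbb B$ of radius $x\in[a^{-2/s'},1]$, the Hessian $\nabla^2\eta$ oscillates by at most $\Lambda^2x^{s'}$. It is also within $\Lambda^2x^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$ at the centre.
- **(G3)** $|\sum_{u\le t<v}g_t|\le\Lambda\sqrt{v-u}$ for all $u<v\le a^{q+1}$.

The event $\mathcal G$ holds w.o.p. Indeed, by the spectral bound, derivatives of order $j<\nu$ have $L^2$ increments at most $Cx^{\min(\nu-j,1)}\sqrt{\log(e/x)}$ at distance $x\le1$. Dudley's entropy bound and the Borell–TIS inequality [12] give (G1) and (G2) on a single ball with failure probability $e^{-c\Lambda^2}$, and $a^C$ balls suffice. Gaussian tails give (G3).

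**Lemma 2.** *For any points $z_0,\dots,z_t$:*

1. *$\Sigma_t\succeq c\min(d_t,1)^{2+2s}I$.*
2. *Let $V$ be a linear subspace and $|z_t-y|\le R$. Suppose every earlier point within distance $1$ of $z_t$ lies in $y+V$, and put $e=\operatorname{dist}(z_t,y+V)$. Then $\Sigma_t\succeq cR^{-4}e^2\,\Pi_{V^\perp}$, where $\Pi$ denotes orthogonal projection.*

*Proof.* Suppose $\nabla h(z_u)=0$ for all $u<t$. The Gaussian variable associated with $h$ is independent of the earlier gradients and has variance $\|h\|^2$. Its covariance with $v\cdot\nabla\eta(z_t)$ is $v\cdot\nabla h(z_t)$. Hence
$$v^T\Sigma_tv\ge(v\cdot\nabla h(z_t))^2/\|h\|^2.$$

For (i), take $|v|=1$, $d=\min(d_t,1)$ and $h(x)=v\cdot(x-z_t)\,\chi((x-z_t)/d)$. Scaling gives $\|h\|\le Cd^{-1-s}$.

For (ii), we may assume $e>0$ and $\Pi_{V^\perp}v\ne0$. Let $\hat v$ be the unit vector along $\Pi_{V^\perp}v$. A reflection of $V^\perp$ (or its identity map), extended by zero on $V$, gives a symmetric $A$ of norm $1$ with $A(z_t-y)=e\hat v$. Take
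$$h(x)=\tfrac12(x-y)^TA(x-y)\,\chi(x-z_t).$$
Its gradient vanishes on $y+V$ and equals $e\hat v$ at $z_t$, and $\|h\|\le CR^2$. ∎

In particular, by induction, each step has a conditional density and the iterates are almost surely distinct.

### A.2 Proof of Theorem 1

The main estimate bounds the probability of a burst of collisions, whatever its cause. For $u\ge0$ and an integer $N$, let $E_u$ be the event that:

- all nonnegative times in $(u-K,u]$ are fresh;
- $(u,u+2W]$ contains at least $N$ collisions;
- up to the $N$th of these, no iterate after time $u$ is at distance less than $R$ from an iterate of index at most $u-K$.

**Lemma 3.** *For every $\varepsilon>0$ there is a constant $N$ such that $\mathbb P(E_u)\le a^{-m_-+\varepsilon}$ for large $a$, uniformly in $u$ and in the initial point.*

*Proof.* Assume the first condition, which is $\mathcal F_u$-measurable. Let $t_0=u$, and let $t_1<t_2<\cdots$ be the subsequent collisions. Set the remaining $t_j$ to $\infty$ once time $u+2W$ has passed or the third condition is violated.

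Let $y_j$ be the earlier iterate nearest to $z_{t_j}$. With $r_*=a^{-1/s}$, define
$$o_j=z_{t_j}-y_j,\quad V_j=\operatorname{span}(o_1,\dots,o_j),\quad e_j=\operatorname{dist}(o_j,V_{j-1}),\quad D_j=\max(|o_j|,r_*).$$
Almost surely $\dim V_j=\min(j,P)$.

*Conditional covariances.* Let each fresh iterate of index greater than $u-K$ start a cluster, and let $z_{t_j}$ join the cluster of $y_j$. For $y'$ in another cluster,
$$|y_j-y'|\le|y_j-z_{t_j}|+|z_{t_j}-y'|\le2|z_{t_j}-y'|.$$
So after $j\le N$ collisions, distinct clusters are at least $2^{-j}R>1$ apart. Every earlier iterate within distance $1$ of $z_{t_j}$ thus belongs to its cluster, and hence lies in $y_j+V_{j-1}$.

Averaging the two bounds of Lemma 2 gives, at $t=t_j$,
$$\operatorname{Cov}(z_{t+1}\mid\mathcal F_t)\succeq\Lambda^{-C}a^2\big(e_j^2\,\Pi_{V_{j-1}^\perp}+|o_j|^{2+2s}\,\Pi_{V_{j-1}}\big).\tag{2}$$
The same bound holds at fresh times, because $e_j\le|o_j|<R$.

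*One further collision.* A Gaussian vector with covariance at least $\operatorname{diag}(\sigma_i^2)$ lies in a given box of half-widths $b_i$ with probability at most $\prod_i\min(1,b_i/\sigma_i)$. Apply this in an orthonormal basis adapted to $V_{j-1}\subset V_j$. Sum over the at most $2W$ values of $t_{j+1}$ and the at most $3W$ choices of $y_{j+1}$. For $1\le j\le P$, $E>0$ and $D\ge r_*$, we obtain
$$\mathbb P(t_{j+1}<\infty,\ e_{j+1}\le E,\ D_{j+1}\le D\mid\mathcal F_{t_j})\lesssim\Big(\frac E{ae_j}\Big)^{P-j}\frac D{ae_j}\Big(\frac D{D_j}\Big)^{j-1}.\tag{3}$$
The last factor uses $\min(1,D/(a|o_j|^{1+s}))\le D/D_j$. This holds because $a|o_j|^s\ge1$ if $|o_j|\ge r_*$, while $D/D_j\ge1$ otherwise.

Define $\Phi_0=1$, $p_0=a^{-P}$, and
$$\Phi_j=e_j^{P+1-j}D_j^{j-1},\qquad p_j=a^{-(P+1-j)}\qquad(1\le j\le P),$$
$$\Phi_j=D_j^P,\qquad p_j=(r_*/D_j)^{sP}\qquad(j>P).$$
If $t_j=\infty$, put $\Phi_j=\infty$ and $p_j=1$. We claim that on $\{t_j<\infty\}$, for all $x>0$,
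$$\mathbb P(\Phi_{j+1}\le x\Phi_j\mid\mathcal F_{t_j})\lesssim p_jx.\tag{4}$$

- For $j=0$, the step into the collision starts at a fresh iterate, and $\Phi_1=|o_1|^P$.
- For $1\le j\le P$, the right side of (3) equals $p_jE^{P-j}D^j/\Phi_j$. Sum over the $O(\Lambda)$ dyadic ranges of $D_{j+1}\in[r_*,R]$.
- For $j>P$ and $|o_j|\ge r_*$, (2) gives standard deviation at least $\Lambda^{-C}D_j(D_j/r_*)^s$ in every direction.
- For $j>P$ and $|o_j|<r_*$, we have $p_j=1$ and the event is empty for $x<1$.

*Multiplying the costs.* Put $M_j=\Phi_j\prod_{i<j}p_i$, and fix $\gamma\in(0,1)$. Integrating (4) gives $\mathbb E[M_{j+1}^{-\gamma}\mid\mathcal F_{t_j}]\lesssim M_j^{-\gamma}$. Thus $\mathbb P(M_j\le x)\lesssim x^\gamma$ for $j\le N$. For $j>P$ with $t_j<\infty$,
$$M_j=a^{-m_-}\Big(\frac{D_j}{r_*}\Big)^P\prod_{P<i<j}\Big(\frac{r_*}{D_i}\Big)^{sP}.$$

Suppose $E_u$ occurs. If $(D_j/r_*)^P\le a^{\varepsilon/2}$ for some $P<j<N$, then $M_j\le a^{-m_-+\varepsilon/2}$. Otherwise
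$$M_N\le a^{-m_-}(R/r_*)^Pa^{-s\varepsilon(N-P-1)/2}\le a^{-m_-},$$
provided $N$ is a large enough constant. A union bound over $j\le N$, with $\gamma$ close to $1$, completes the proof. ∎

Fix $\varepsilon$ and the corresponding $N$. Let $S$ be the first time $t$ at which one of the following occurs:

- **(a)** $(t-W,t]$ contains $N$ collisions;
- **(b)** $|z_t-z_u|<R$ for some $u\le t-K$;
- **(c)** $|z_t-z_{t-1}|>2a\Lambda$.

Put $\mathcal C=\{w:\frac12e^{-\tau\|H\|}|w_0|\le|w|\le2|w_0|\}$.

**Lemma 4.** *Uniformly over initial points $w\in\mathcal C$ and $n\le\tau/\alpha$,*
$$\mathbb P(S\le n)\le(n+1)a^{-m_-+\varepsilon}.$$
*On $\mathcal G$, up to time $\min(S,n)$, we have $w_t=e^{-\alpha tH}w+o(1)$ uniformly, and*
$$|w_v|\le|w_u|-c\alpha(v-u)\quad\text{whenever }v-u\ge K.\tag{5}$$

*Proof.* Work on $\mathcal G$. Let $v\le\min(S,n)$ and $K\le v-u\le2K$, and suppose the iterates before $v$ lie in $\mathbb B$. The interval $[u,v)$ has fewer than $N$ collisions, so (G1) and (G3) give
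$$w_v-w_u=-\alpha(v-u)\big(Hw_u+O(1/\Lambda)\big).$$
This is an Euler scheme for $\dot w=-Hw$ with vanishing step and error. By Gronwall's inequality and induction, the run follows $e^{-\alpha tH}w$ and remains in $\mathbb B$, with $|w_t|$ bounded away from $0$. The display now gives (5) for these intervals, and concatenation gives it in general.

By (5) and (G1), neither (b) nor (c) occurs up to time $\min(S,n)$. So if $S\le n$, then (a) occurs at $S$. If $S\le2W$, this implies $E_0$. Otherwise $(S-2W,S-W]$ has fewer than $N$ collisions. It therefore contains $K$ consecutive fresh times, ending at some $u$, and $E_u$ occurs. Apply Lemma 3 and sum over $u$. ∎

For the rest of this subsection take $\varepsilon<m_--q$. It remains to show that the collisions contribute an essentially deterministic drift.

**Lemma 5.** *Let $Q_b$ be the law of the first $k\le2W$ steps of*
$$z\mapsto z-a(\ell Hz+b+\nabla\eta(z))$$
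*started at $0$. Then $\mathrm{KL}(Q_b\|Q_{b'})\lesssim|b-b'|^2$. The same holds after conditioning both laws on a common initial segment of distinct points.*

*Proof.* By the chain rule, the divergence is $\frac12\mathbb E\sum_t\Delta_t^T\Sigma_t^{-1}\Delta_t$, summed over the steps not conditioned on. Here $\Delta_t$ is the residual when the linear predictor of $\nabla\eta(z_t)$ from earlier gradients is applied to data all equal to $b-b'$. For each path, the sum over all $t<k$ is the least value of $\|h\|^2$ subject to $\nabla h(z_t)=b-b'$ for $t<k$.

To bound it, join points at distance at most $6$. For each connected component choose a member $x_0$ and a cutoff with uniformly bounded derivatives, equal to $1$ within distance $1$ of the component and to $0$ beyond distance $3$. Multiply the cutoff by $(b-b')\cdot(x-x_0)$ and sum over components. The result is admissible and has squared norm at most $Ck^3|b-b'|^2$. ∎

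Let $\pi$ be the projection onto the ball of radius $\Lambda$. Put
$$\zeta_t=\pi(\nabla\eta(z_t))\,\mathbf 1\{t\text{ is a collision}\},\qquad \mu(w)=\mathbb E_w\zeta_W,$$
where $\mathbb E_w$ refers to a run started at $w$.

**Lemma 6.** *We have $\sup|\mu|\lesssim a^{-P}$ and $\operatorname{Lip}(\mu)\lesssim a^{-P/2}$. On $\{S>u,\ w_u\in\mathcal C\}$,*
$$\big|\mathbb E[\zeta_{u+W}\mid\mathcal F_u]-\mu(w_u)\big|\lesssim\alpha+\mathbb P(S\le u+W\mid\mathcal F_u).\tag{6}$$

*Proof.* The first collision follows a fresh time. So a collision occurs by time $W$ with probability at most $CW^2(R/a)^P\lesssim a^{-P}$, which bounds $\mu$.

By stationarity, the displacements of a run started at $w$ have law $Q_b$ with $b=Hw$. For a fixed path, $\zeta_W$ is $1$-Lipschitz in $b$, and it vanishes off the event $A$ that $W$ is a collision. The squared Hellinger distance is at most the divergence, so Cauchy–Schwarz gives
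$$\int_A|dQ_b-dQ_{b'}|\le C\sqrt{(Q_b(A)+Q_{b'}(A))\,\mathrm{KL}(Q_b\|Q_{b'})}\lesssim a^{-P/2}|b-b'|.$$
The Lipschitz bound follows.

For (6), start a second run at time $u$ from $z'_u=z_u$, on a newly drawn surface and with no history. By Lemma 4, its stopping time $S'$ is at most $u+W$ with probability $\lesssim\alpha$.

Generate both runs step by step from their conditional laws. Until one stops, $|w_t-w'_t|\lesssim\alpha$ for $t\le u+W$. At a time fresh for both, the increments are Gaussian with covariance $a^2\sigma^2I$ and means $-aHw_t$ and $-aHw'_t$. Couple them to be equal except with probability $\lesssim\alpha$.

If neither run stops by $u+W$, they have fewer than $2N$ collisions in $(u,u+W]$ between them. There is then a first $v\le u+W$, with $v-K\ge u$, such that $v-K,\dots,v-1$ are fresh for both. Unless the coupling has failed, the two segments from $v-K$ to $v$ are translates.

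The kernel has range $R$. Hence, until it comes within $R$ of an iterate of index less than $v-K$, each run continues exactly like a run started at time $v-K$ with no history and conditioned on this segment. Such an approach would trigger (b). After translation, the two conditioned runs differ only in $b$, by $\lesssim\alpha$. By Lemma 5 and Pinsker's inequality, their increments can be coupled through time $u+W+1$ except with probability $\lesssim\alpha$.

Thus $|\zeta_{u+W}-\zeta'_{u+W}|\lesssim\alpha$ outside an event of conditional probability $\lesssim\alpha+\mathbb P(S\le u+W\mid\mathcal F_u)$. Both vectors are bounded by $\Lambda$, and the second has conditional mean $\mu(w_u)$. ∎

*Proof of Theorem 1.* Put $J_u=\mathbf 1\{S>u,\ w_u\in\mathcal C\}$. By Lemma 4, with probability tending to one, $\mathcal G$ holds and $J_u=1$ for all $u\le n$. On that event,
$$\xi_t:=\nabla\eta(z_t)-g_t-\mu(w_t)=\zeta_t-\mu(w_t)-g_t\mathbf 1\{t\text{ is a collision}\}.$$
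We claim that
$$\max_{k\le n}\Big|\sum_{t<k}\xi_t\Big|=o_{\mathbb P}(\sqrt n).\tag{7}$$

Before $S$, each string of consecutive collisions has length less than $N$. It begins with a step from a fresh iterate to within $R$ of one of the last $K$ iterates. So the expected number of collisions before $\min(S,n)$ is $\lesssim na^{-P}$. Split the sum in (7) as follows.

- The terms $g_t\mathbf 1\{t\text{ is a collision},\ t<S\}$ are martingale differences of total variance $\lesssim na^{-P}$.
- The terms $J_{t-W}(\zeta_t-\mathbb E[\zeta_t\mid\mathcal F_{t-W}])$ are martingale differences along each residue class modulo $W+1$. Their total variance is $\lesssim na^{-P}+1$.
- By (6), the sum of $J_u|\mathbb E[\zeta_{u+W}\mid\mathcal F_u]-\mu(w_u)|$ has expectation $\lesssim n\alpha+\sum_u\mathbb P(u<S\le u+W)\lesssim1$.
- The first $W$ terms, and the change from $\mu(w_{t-W})$ to $\mu(w_t)$, contribute $\lesssim1$.

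Doob's inequality for the first two parts and Markov's inequality for the third give (7).

Define $\bar w_0=w_0$ and $\bar w_{t+1}=(I-\alpha H)\bar w_t-\alpha\mu(\bar w_t)$. Put
$$\beta_t=\bar w_t-(I-\alpha H)^tw_0,\qquad \tilde w_t=w_t^{\rm iid}-(I-\alpha H)^tw_0.$$
Then $|\beta_t|\le\tau\sup|\mu|\lesssim a^{-P}$ and $\max_{t\le n}|\tilde w_t|=O_{\mathbb P}(\sqrt\alpha)$. The error $\delta_t=w_t-w_t^{\rm iid}-\beta_t$ satisfies
$$\delta_k=-\alpha\sum_{t<k}\big(H\delta_t+\mu(w_t)-\mu(\bar w_t)+\xi_t\big),\qquad w_t-\bar w_t=\delta_t+\tilde w_t.$$
Gronwall's inequality, (7) and $\operatorname{Lip}(\mu)\to0$ give $\max_{t\le n}|\delta_t|=o_{\mathbb P}(\sqrt\alpha)$.

The two Gaussian limits follow by computing the covariances of
$$\tilde w_n=-\alpha\sum_{t<n}(I-\alpha H)^{n-1-t}g_t,\qquad \frac1n\sum_{t=1}^n\tilde w_t=-\frac1n\sum_{t<n}H^{-1}\big(I-(I-\alpha H)^{n-t}\big)g_t.\qquad∎$$

### A.3 Proof of Theorem 2

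**Lemma 7.** *For every $\varepsilon>0$, w.o.p. at most $a^{m_++\varepsilon}$ fresh iterates lie in $\mathbb B'$.*

*Proof.* Let $r_0=(4a\Lambda^2)^{-1/s'}$. Call $z\in\mathbb B'$ a *trap* if
$$\|I-a\nabla^2U(z)\|\le\tfrac14,\qquad a|\nabla U(z)|\le\tfrac12r_0.$$
On $\mathcal G$, (G2) gives $\|DT\|\le\frac12$ on the ball $B(z,r_0)$ about a trap. So $T$ maps this ball into itself, and no fresh time follows a visit to a trap.

For this proof, reveal the Hessian together with each gradient. At a fresh time the pair $(\nabla\eta,\nabla^2\eta)$ still has its unconditional law. Since the spectral density is comparable to $f$, this law has a density on $\mathbb R^P\times\mathrm{Sym}_P$ that is bounded below on bounded sets, uniformly in $a$. Each fresh iterate in $\mathbb B'$ is therefore a trap with conditional probability at least
$$c(r_0/a)^Pa^{-P(P+1)/2}\ge\Lambda^{-C}a^{-m_+}.$$
The probability of $a^{m_++\varepsilon}$ successive misses is at most $\exp(-\Lambda^{-C}a^\varepsilon)$. ∎

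To control movement between fresh times, set
$$\kappa=a^{-1/(2+3s)},\qquad \rho=\kappa^2,\qquad r=\kappa^3,\qquad \delta=r\rho^s=\kappa\rho^{1+s}.$$
Then $ar^s=\kappa^{-2}$, $3\rho/a\le\delta$ and $\kappa a\ge R$.

**Lemma 8.** *W.o.p., for every $x_0\in\mathbb B'$ and $v\in\mathbb R^P$, the set*
$$\{x\in B(x_0,\rho):|\nabla U(x)-v|\le\delta\}$$
*meets fewer than $\kappa^{-1}\Lambda^{-6}$ of the shells $\{jr\le|x-x_0|<(j+1)r\}$, $j\ge0$.*

*Proof.* Suppose $\mathcal G$ holds and the claim fails for some such set $\mathcal L$. Enclose $\mathcal L$ in a ball $B$ of radius $2\rho$ centred on a fixed fine grid. Let $p$ be the Taylor polynomial of $\nabla U$ of degree $\lceil s\rceil$ at the centre. Round $v$ and the coefficients of $p$ to precision $a^{-C}$, with $C$ large.

By (G1), the triple $(B,p,v)$ now belongs to a deterministic family of size polynomial in $a$. By (G2), $\nabla U-p$ is $C\Lambda^2\rho^s$-Lipschitz on $B$, and
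$$\mathcal L\subset\mathcal E:=\{x\in B:|p(x)-v|\le\Lambda^3\rho^{1+s}\}.$$

Fix a triple. Partition $\mathcal E$ into cells according to the integer parts of the coordinates of $x/r$ and $p(x)/\delta$. The cells are determined by the signs of $\lesssim\kappa^{-1}$ polynomials of bounded degree. Any $M$ polynomials of degree at most $d$ on $\mathbb R^P$ realise at most $C_{P,d}M^P$ sign vectors [13]. Hence there are $\lesssim\kappa^{-P}$ nonempty cells.

Choose a deterministic representative of each cell. Call a representative $x'$ *marked* if $|\nabla U(x')-v|\le\Lambda^3\delta$. For a fixed integer $k$, let $Z$ count the ordered $k$-tuples of marked representatives that are pairwise at least $\rho\Lambda^{-8}$ apart. By Lemma 2(i), applied successively, each separated tuple is marked with probability $\lesssim(\delta/\rho^{1+s})^{Pk}=\kappa^{Pk}$. So $\mathbb EZ\lesssim1$.

On the failure event, the Lipschitz bound shows that every cell meeting $\mathcal L$ has a marked representative. Choose $M\ge c\kappa^{-1}\Lambda^{-6}$ points of $\mathcal L$ in shells whose indices differ by more than $2\sqrt P+2$. Cells have diameter at most $\sqrt P\,r$, so their representatives are distinct. Each is within $\rho\Lambda^{-8}$ of only $O(\kappa^{-1}\Lambda^{-8})=o(M)$ of the others. Hence $Z\ge(M/2)^k$.

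By Markov's inequality this has probability $\lesssim\kappa^k$. Since $k$ is arbitrary, a union bound over the triples completes the proof. ∎

*Proof of Theorem 2.* It suffices to prove the bounds with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon$ so small that $3\varepsilon<\min(m_-,q-m_+)$.

For the lower bounds, apply Lemma 4 with $\tau=1$ and $n=\lfloor a^{m_--2\varepsilon}\rfloor$. With probability tending to one, $S>n$. Then (5) gives $|w_n-w_0|\ge c\alpha n$, and at least $n/2$ of the first $n$ times are fresh.

For the upper bounds, call $z_t$ a *root* if $d_t>r$. Every other iterate has as its *parent* the nearest earlier iterate, and so descends from a unique root. List the roots as $Y_i=z_{t_i}$, $i=0,1,\dots$; the list may be finite.

Put $n_*=\lceil a^{m_++2\varepsilon}\rceil$. Choose $c_0\in(0,|w_0|/2]$ with $c_0\|H\|\le|Hw_0|/2$. Let $I$ be the first index $i$ of a root for which one of the following holds:

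- **(A)** $|\ell Y_i-w_0|>c_0$;
- **(B)** $i=n_*$;
- **(C)** $|Y_i-Y_j|\le10a\Lambda$ for some $j\le i-K$.

If there is none, put $I=t_I=\infty$. By (C),
$$\text{any ball of radius }5a\Lambda\text{ contains at most }K\text{ roots of index less than }I.\tag{8}$$
We work on $\mathcal G$ and the events of Lemmas 7 and 8, and show that w.o.p. $I=\infty$.

*Step 1: before $t_I$, every iterate is within $\rho$ of its root.* Suppose $z_t$ is the first exception, with root $x_0$. It is still within $\rho+r\le2\rho$ of $x_0$. Its proper ancestors lie in $B(x_0,\rho)$ and form a chain with links of length at most $r$. So they meet each of the first $\lfloor1/\kappa\rfloor$ shells about $x_0$.

For each such ancestor $x$, the image $T(x)$ is an iterate of index at most $t$. It therefore lies within $2\rho$ of some root $Y_j$ with $j<I$, and
$$\big|\nabla U(x)-(x_0-Y_j)/a\big|\le3\rho/a\le\delta.$$
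By (G1) and (8), at most $K$ roots $Y_j$ can occur. One of them accounts for at least $\lfloor1/\kappa\rfloor/K>\kappa^{-1}\Lambda^{-6}$ shells, contradicting Lemma 8.

It follows that each root $Y_i$ with $1\le i\le I$ is within $3a\Lambda$ of an earlier root. Therefore
$$|\ell Y_i-w_0|\le3\alpha\Lambda n_*=o(1),\tag{9}$$
which excludes (A).

*Step 2: almost all roots are fresh.* Call $i$ *short* if
$$d_{t_i+1}\le b_i:=\kappa a\min(d_{t_i},1)^{1+s}.$$
Note that $\rho\le b_i\le\kappa a$.

Condition on $\mathcal F_{t_i}$, and suppose that $i<I$ and all iterates so far are within $\rho$ of their roots. If $i$ is short and the next step has length at most $2a\Lambda$, then by (8) it lands within $2b_i$ of one of at most $K$ known points. By Lemma 2(i), this has conditional probability at most $CK\kappa^P$.

Thus $\Lambda$ prescribed indices all have this property with probability at most $(CK\kappa^P)^\Lambda$. The side conditions hold by Step 1 and (G1). A union bound over at most $n_*(2W)^\Lambda$ choices shows that, w.o.p., any $2W$ consecutive indices contain fewer than $\Lambda$ short indices below $I$.

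Call $Y_i$ *isolated* if $d_{t_i}>\kappa a$. Call $i$ *regular* if $t_{i+1}=t_i+1$ and both $Y_i$ and $Y_{i+1}$ are isolated.

If $i$ is not short, then $d_{t_i+1}>\min(d_{t_i},1)/\kappa$, so the next iterate is a root. Three successive indices that are not short raise this distance from above $\kappa^3$ to above $1$. Each further one produces an isolated root. Hence $i$ is regular unless one of $i-4,\dots,i$ is short, and
$$\text{any }W\text{ consecutive indices contain at most }5\Lambda\text{ irregular indices below }I.\tag{10}$$

Isolated roots are fresh. So (B) would give at least $n_*/2$ fresh iterates in $\mathbb B'$, contradicting Lemma 7.

*Step 3: the roots drift steadily.* Put $\phi=-Hw_0/|Hw_0|$ and $X_i=\phi\cdot Y_i/a$. For regular $i<I$,
$$X_{i+1}-X_i\ge\tfrac12|Hw_0|-\phi\cdot g_{t_i}.$$
The $t_i$ are stopping times. So the $g_{t_i}$, continued by independent draws if the list ends, are i.i.d. and w.o.p. obey the bound in (G3). A stretch of $k$ regular indices therefore increases $X$ by at least $ck-C\Lambda^2$.

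Now let $i<I$ be arbitrary, with $Y_{i+1}$ defined. List the indices of the roots of $z_{t_i},\dots,z_{t_{i+1}-1}$, and erase loops. This gives a path of distinct indices, all at most $i$, starting at $i$. By Step 1 and (G1), each move $j\to j'$ satisfies
$$|Y_{j'}-T(Y_j)|\le\rho+2a\Lambda\rho<\kappa a.$$
In particular $|Y_{j'}-Y_j|\le3a\Lambda$, so $|j'-j|<K$.

If $j$ is regular, then $T(Y_j)=Y_{j+1}$ is isolated, which forces $j'\ge j+1$. If moreover $j'>j+1$, then $Y_{j'}$ is not isolated, so $j'$ is irregular. Thus downward moves start only at irregular indices. Leaving $(i-W,i]$ would require at least $W/K=\Lambda^2$ downward moves from distinct indices in that interval, which (10) forbids.

Consequently all but at most $10\Lambda$ moves have the form $j\to j+1$ with $j$ regular. Each exceptional move, and the final passage to $Y_{i+1}$, changes $X$ by at most $3\Lambda$. Each regular stretch lowers it by at most $C\Lambda^2$. Hence $X_{i+1}-X_i\ge-C\Lambda^3$.

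Combining this with (10), for roots of indices $j<i\le I$ with $K\le i-j\le2K$,
$$X_i-X_j\ge cK-C\Lambda^4>10\Lambda.$$
Concatenation extends the inequality $X_i-X_j>10\Lambda$ to all $i-j\ge K$, which excludes (C).

We conclude that $I=\infty$ w.o.p. Step 1 and (9) then apply to the entire run and give
$$\sup_{t\ge0}|w_t-w_0|\le3\alpha\Lambda n_*+\ell\rho\le\alpha\,a^{m_++3\varepsilon}.$$
The run never leaves $\mathbb B'$, so Lemma 7 bounds its total number of fresh iterates. ∎
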